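\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Nc}{\overline{\mathcal{N}}}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Convergence Rates for a Stratified Population\\
of Optimum Seeking Agents on a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuum of agents who move on a network of $N$ nodes with
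diminishing returns. Mandal and Tallapragada proposed three dynamics for this
population, in which the agents act selfishly, coordinate within each node, or
coordinate globally. They showed that solutions approach the set of Nash
equilibria, which can be a continuum. We determine the worst-case speed of
convergence. If the payoff densities are Lipschitz and strictly decreasing,
then every solution of each dynamics converges to a single Nash equilibrium,
with an error bound that is uniform over graphs and initial states. Suppose
further that the densities have slopes in $[-L,-\ell]$ with $\ell>0$, and put
$\kappa=L/\ell$. Then the total variation distance $D$ to the limit is halved
within time $96\kappa N^4/(\ell D)$ for selfish agents, $16\kappa N^2$ under
nodal coordination, and $2\kappa(N+1)$ under global coordination. The limit
need not be isolated, interior or socially optimal. For all $N\ge3$ and
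$0<\ell\le L$, each of the three bounds is attained, up to an absolute
constant, by quadratic payoffs on a path.
\end{abstract}

\section{Introduction}

When a large population revises its choices by local moves, an equilibrium is
a useful prediction only if it is reached in reasonable time. On a network
this time is hard to estimate. An empty node can separate two groups of agents
who earn different payoffs, and such barriers appear and disappear as the
population moves. In this paper we bound the convergence time in the stratified
population model of~\cite{MT1}, and we measure how much it can be shortened by
coordination.

\subsection{Literature Survey}

Mandal and Tallapragada~\cite{MT1} introduced the stratified Smith dynamics
(SSD), the nodal best response dynamics (NBRD) and network restricted payoff
maximization (NRPM). Their main results say that, for twice continuously
differentiable and strictly concave cumulative payoffs, solutions of these
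dynamics approach the set of Nash equilibria. Solutions of a general strongly
positively correlated dynamics approach its set of rest points. The proofs use
LaSalle's principle and give no rate. The conference paper~\cite{MT0} treats
convergence to equilibrium for quadratic payoffs. The sequel~\cite{MT2} gives
conditions for the equilibrium to be unique and bounds the limiting social
utility. General background is in~\cite{Sandholm}, and other population
dynamics on graphs are studied in~\cite{BOQ,CFZ}.

Hendrickx and Tsitsiklis~\cite{HT} proved that type-symmetric consensus systems
converge to a point. If the payoff densities are continuously differentiable
with slopes in $[-L,-\ell]$, the payoffs in a strongly positively correlated
dynamics obey such a system. In that case convergence to a point, without a
rate, follows from their theorem. For discrete-time averaging over arbitrarily
switching graphs, Chazelle~\cite{Chazelle} obtained sharp bounds that are
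exponential in the number of nodes.

The closest polynomial bounds that we know require persistent connectivity.
They are the quadratic convergence times of Nedi\'c et al.~\cite{NOOT} for
averaging and of Doan and Olshevsky~\cite{DO} for resource allocation. A
quadratic lower bound for averaging on a path is given in~\cite{OT}. In those
upper bounds, all values, or all marginal costs, become equal. In the present
model the edges that carry flow need not connect the graph, and occupied nodes
can have different payoffs in the limit.

We borrow two ideas from this and other literature. The first is to sort the
node values and use an edge across each gap, as in~\cite{NOOT}. The second is
to measure the excess of a solution over each member of a family of steady
states, as with the entropies of Kruzhkov~\cite{Kruzhkov} and the adapted
entropies of Audusse and Perthame~\cite{AP}.

\subsection{Contributions}

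We first assume only that the payoff densities are Lipschitz and strictly
decreasing, which is weaker than the assumption of~\cite{MT1}. We show that
every strongly positively correlated solution converges to a point. For SSD,
NBRD and NRPM this point is a Nash equilibrium, and we give explicit bounds on
the distance $D(t)$ to it.

Our main result concerns densities with slopes in $[-L,-\ell]$, where
$0<\ell\le L$. With $\kappa=L/\ell$ and $N\ge3$, the time needed to halve $D$
satisfies the following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Dynamics & Always at most & On some path, at least & Theorems\\
\hline
SSD  & $96\,\kappa N^4/(\ell D)$ & $\kappa N^4/(4500\,\ell D)$
     & \ref{th:ssd}, \ref{th:ssd-low}\\
NBRD & $16\,\kappa N^2$ & $\kappa N^2\ln 2/150$
     & \ref{th:nbrd}, \ref{th:nbrd-low}\\
NRPM & $2\kappa(N+1)$ & $(\kappa(N-2)+1)\ln 2$
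     & \ref{th:nrpm}, \ref{th:nrpm-low}\\
\hline
\end{tabular}
\end{center}
The upper bounds hold at every time, on every graph and from every initial
state. Each lower bound holds at every time along one solution. Thus, in the
worst case, nodal coordination turns a $1/t$ decay into an exponential one, and
global coordination saves a further factor of order $N$.

The key step is Lemma~\ref{lem:outlet}, which replaces the connectivity
assumption of the consensus literature. It uses the limit of a solution to
find, at every finite time, a route by which an overcrowded node can drain. We
combine it with an integral of excess functions for SSD and NBRD, and with a
supremum of excess functions for NRPM.

\subsection{Organization}

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:fbd} develops the
common tools and a general rate theorem. Sections~\ref{sec:ssd}, \ref{sec:nbrd}
and~\ref{sec:nrpm} give the upper and lower bounds for the three dynamics, and
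Section~\ref{sec:conc} concludes. The lemmas are proved in the appendix.

\subsection{Notation and Definitions}

We write $\R_+=[0,\infty)$ and $\pos{a}=\max\{a,0\}$. Inequalities between
vectors are componentwise, and $y\vee y'$ is the componentwise maximum. The
norm $\|\cdot\|_1$ is the sum of absolute values.

\section{Problem Setup}\label{sec:setup}

Let $\G$ be a connected undirected simple graph with node set
$\V=\{1,\dots,N\}$. Let $\A$ be the set of ordered pairs of adjacent nodes, let
$\Nb^i$ be the set of neighbors of $i$, and put $\Nc^i=\Nb^i\cup\{i\}$. The
state lies in $\Sx=\{x\in\R_+^N:\sum_i x_i=1\}$. Node $i$ has a continuously
differentiable cumulative payoff $p_i:[0,1]\to\R$, with payoff density
$u_i=p_i'$. We call $u_i(x_i)$ the payoff of node $i$. The social utility is
$U(x)=\sum_i[p_i(x_i)-p_i(0)]$, and the set of Nash equilibria is
\[
\NE=\{x\in\Sx: u_i(x_i)\ge u_j(x_j)\text{ whenever }(i,j)\in\A
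\text{ and }x_i>0\}.
\]
This set can be a continuum~\cite[Example 3.6]{MT1}.

We assume (B1) everywhere, and (B2) only where it is stated.
\begin{itemize}
\item[\textbf{(B1)}] Each $u_i$ is strictly decreasing and $L$-Lipschitz on
$[0,1]$.
\item[\textbf{(B2)}] There is $\ell>0$ such that $u_i(a)-u_i(b)\ge\ell(b-a)$
for all $i$ and all $0\le a\le b\le1$. We then write $\kappa=L/\ell$.
\end{itemize}
The assumption of~\cite{MT1} implies (B1). It does not imply (B2), as
$u_i(a)=-a^3$ shows.

Extend $u_i$ to $\R_+$ by $u_i(a)=u_i(1)-L(a-1)$ for $a>1$. This does not
affect any dynamics on $\Sx$. For $\gamma\in\R$, define $g_i(\gamma)\in\R_+$ by
\[
u_i(g_i(\gamma))=\min\{\gamma,u_i(0)\}.
\]
Thus $g_i(\gamma)$ is the mass that node $i$ can hold at payoffs above
$\gamma$, and $g_i(u_i(a))=a$. Each $g_i$ is nonincreasing and uniformly
continuous. Put
\[
\omega(\theta)=\max_{i\in\V}\ \sup_{\gamma\in\R}\,
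[g_i(\gamma-\theta)-g_i(\gamma)],\qquad\theta>0.
\]
Then $\omega(\theta)\ge\theta/L$, and $\omega(\theta)\to0$ as $\theta\to0$.
Under (B2) we have $\omega(\theta)\le\theta/\ell$.

A \emph{solution of a flow balanced dynamics} is a locally absolutely
continuous curve $x:\R_+\to\Sx$ such that
\begin{equation}\label{eq:fbd}
\dot x_i=\sum_{j\in\Nb^i}(\delta_{ji}-\delta_{ij}),\qquad i\in\V,
\end{equation}
for almost every $t$. The outflows $\delta_{ij}(t)\ge0$ are locally integrable
and vanish when $x_i(t)=0$. In SSD, NBRD and NRPM, which are recalled in their
own sections, the right side of~\eqref{eq:fbd} is a function of the state.

\begin{remark}[Existence of solutions]\label{rem:exist}
The three vector fields are continuous on $\Sx$. For SSD this is clear from the
formula. For NBRD and NRPM, write $d_{ij}=x_i\pi_{ij}$ in the defining
optimization problems, so that $\pi$ ranges over a fixed compact set.
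Continuity follows from the maximum theorem and the uniqueness of the optimal
$d$, respectively $z$. The components of each field sum to zero, and the $i$th
is nonnegative when $x_i=0$. Nagumo's theorem therefore gives a solution in
$\Sx$ for all $t\ge0$ from every initial state. Our upper bounds hold for every
solution, so uniqueness of solutions is not needed.
\end{remark}

\section{Flow Balanced Dynamics}\label{sec:fbd}

We compare the population with equilibria of populations of other sizes.

\begin{definition}[Nash profiles and excess]
A vector $y\in\R_+^N$, of any total mass, is a \emph{Nash profile} if
$u_i(y_i)\ge u_j(y_j)$ whenever $(i,j)\in\A$ and $y_i>0$. The \emph{excess} of
$x$ over $y$ is
\[
X_y(x)=\sum_{i\in\V}\pos{x_i-y_i}.
\]
A continuous curve $x:\R_+\to\Sx$ is \emph{excess monotone} if $X_y(x(t))$ is
nonincreasing in $t$ for every Nash profile $y$.
\end{definition}

Every point of $\NE$ is a Nash profile, and so is
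$g(\gamma)=(g_i(\gamma))_{i\in\V}$ for every $\gamma$. If $y'$ and $y''$ are
Nash profiles, then so is $y=y'\vee y''$. Indeed, if $y_i=y_i'>0$ and
$j\in\Nb^i$, then $u_i(y_i)\ge u_j(y_j')\ge u_j(y_j)$.

\begin{lemma}[Convergence of excess monotone curves]\label{lem:point}
Every excess monotone curve converges to a point of $\Sx$.
\end{lemma}

Suppose that an excess monotone curve converges to $x^*\in\NE$. We use the
following notation throughout:
\[
D(t)=\tfrac12\|x(t)-x^*\|_1,\qquad v_i=u_i(x_i^*),\qquad
y^\gamma=x^*\vee g(\gamma),\qquad X_\gamma=X_{y^\gamma}.
\]
Since $D(t)=X_{x^*}(x(t))$, the function $D$ is nonincreasing and at most $1$.
Each $y^\gamma$ is a Nash profile, and
\begin{equation}\label{eq:ygamma}
u_i(y_i^\gamma)=\min\{\gamma,v_i\},\qquad 0\le X_\gamma(x(t))\le D(t).
\end{equation}
Let $K_i$ be the connected component containing $i$ of the subgraph induced by
$\{j:v_j\ge v_i\}$.

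\begin{lemma}[Existence of an outlet]\label{lem:outlet}
Let $x(\cdot)$ be excess monotone with limit $x^*\in\NE$. For every $i\in\V$
and every $t\ge0$, there is a node $o\in K_i$ with $u_o(x_o(t))\ge v_i$.
\end{lemma}

The outlet $o$ may change with time. The set $K_i$ does not, and every
$j\in K_i$ satisfies $u_j(0)\ge v_j\ge v_i$. Hence no node of $K_i$ can block
agents who earn less than $v_i$ by being empty.

\subsection{Strongly Positively Correlated Dynamics}

Following~\cite{MT1}, we call a solution of~\eqref{eq:fbd} \emph{strongly
positively correlated} if $\delta_{ij}(t)=0$ whenever
$u_i(x_i(t))\ge u_j(x_j(t))$.

\begin{lemma}[Decay of the excess]\label{lem:excess}
Consider a strongly positively correlated solution and a Nash profile $y$. Let
$B(t)=\{i:x_i(t)>y_i\}$. For almost every $t$,
\begin{equation}\label{eq:excess}
\frac{\mathrm d}{\mathrm dt}X_y(x(t))
=-\sum_{(i,j)\in\A:\ i\in B(t),\ j\notin B(t)}\delta_{ij}(t).
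\end{equation}
\end{lemma}

\begin{theorem}[Convergence to a point]\label{th:point}
Under (B1), every strongly positively correlated solution is excess monotone
and converges to a point. Its $\|\cdot\|_1$ distance from each Nash equilibrium
is nonincreasing. If the outflows are continuous functions of the state, then
the limit is a rest point.
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:excess} and~\ref{lem:point}. The
second holds because $\|x-y\|_1=2X_y(x)$ for $x,y\in\Sx$. In the last case the
vector field has a limit along the solution, and that limit is zero because the
solution is bounded.
\end{proof}

\subsection{Rate of Convergence}

A rate requires a lower bound on the outflows.

\begin{definition}[Responsiveness]\label{def:resp}
Let $\alpha>0$ and $q\ge1$. A solution is \emph{$(\alpha,q)$-responsive} if the
following holds at almost every time. Whenever $(j,k)\in\A$, $\gamma\in\R$ and
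$s>0$ satisfy
\begin{equation}\label{eq:gap}
u_j(x_j)+s\le\gamma\le u_k(x_k)-s,\qquad\gamma\le u_j(0),
\end{equation}
we have
\[
\sum_{r\in\Nb^j:\ u_r(x_r)>\gamma}\delta_{jr}\ge\alpha s^q .
\]
\end{definition}

\begin{theorem}[Rate for responsive dynamics]\label{th:rate}
Assume (B1). Every strongly positively correlated, $(\alpha,q)$-responsive
solution converges to a point $x^*\in\NE$. If $\theta>0$ and
$D(t_0)\le\varepsilon$, then
\begin{equation}\label{eq:rate}
D(t)\le N\omega(\theta)\qquad\text{for all }\
t\ge t_0+\frac{2^{q+1}(q+1)N^q\,\varepsilon}{\alpha\,\theta^q}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:point}, the solution has a limit $x^*$. Suppose that
$x^*\notin\NE$. Then some $(j,k)\in\A$ has $x_j^*>0$ and
$u_j(x_j^*)<u_k(x_k^*)$. Choose $\gamma$ strictly between $u_j(x_j^*)$ and
$\min\{u_j(0),u_k(x_k^*)\}$. For a small $s>0$, condition~\eqref{eq:gap} holds
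at all large times. Every term of
\[
\frac{\mathrm d}{\mathrm dt}U(x(t))
=\sum_{(i,r)\in\A}\delta_{ir}\,[u_r(x_r)-u_i(x_i)]
\]
is nonnegative, and the terms with $i=j$ eventually sum to at least
$\alpha s^{q+1}$. This contradicts the boundedness of $U$. Hence $x^*\in\NE$.

Call a node $i$ \emph{crowded} if $u_i(x_i)<v_i-\theta$. A node that is not
crowded has
\[
x_i-x_i^*\le g_i(v_i-\theta)-g_i(v_i)\le\omega(\theta).
\]
Suppose that $D(t_1)>N\omega(\theta)$ for some $t_1>t_0$. Since $D$ is
nonincreasing, there is a crowded node at every time in $[t_0,t_1]$.

Let $J_\gamma(t)\ge0$ be the sum in~\eqref{eq:excess} for $y=y^\gamma$, and
define the time-independent weight
\[
n(\gamma)=\#\{r\in\V: v_r-2\theta<\gamma<v_r\}.
\]
We claim that, for almost every $t\in[t_0,t_1]$,
\begin{equation}\label{eq:diss}
\int_\R n(\gamma)^qJ_\gamma(t)\dd\gamma\ge\frac{\alpha\,\theta^{q+1}}{2^q(q+1)}.
\end{equation}
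Fix $t$, and among the crowded nodes choose $i$ with the largest $v_i$. Put
$I=(v_i-\theta,v_i)$. Let $m$ be the number of nodes of $K_i$ whose current
payoff lies in $I$. Node $i$ is not one of them.

We first bound the weight on $I$. Let $r$ be one of these $m$ nodes. Either
$v_r=v_i$, or $v_r>v_i$ and $r$ is not crowded. In the second case
$v_r-\theta\le u_r(x_r)<v_i$. In both cases $v_i\le v_r<v_i+\theta$, so
$I\subseteq(v_r-2\theta,v_r)$. Counting node $i$ as well, we get
\begin{equation}\label{eq:weight}
n(\gamma)\ge m+1\qquad\text{for all }\gamma\in I.
\end{equation}

Next we bound the flow. The payoffs of the $m$ nodes cut $I$ into $m+1$ open
intervals, some possibly empty, of lengths $b_0,\dots,b_m$. Let $\gamma$ lie in
one of them, at distance $s(\gamma)$ from the nearer endpoint. Node $i$ has
payoff below $\gamma$. By Lemma~\ref{lem:outlet}, some node of $K_i$ has payoff
above $\gamma$. Since $K_i$ is connected, it contains adjacent nodes $j,k$ with
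$u_j(x_j)<\gamma<u_k(x_k)$. Neither payoff lies in the open interval containing
$\gamma$, and $u_j(0)\ge v_j\ge v_i>\gamma$. Hence~\eqref{eq:gap} holds with
$s=s(\gamma)$.

By~\eqref{eq:ygamma} we have $x_j>y_j^\gamma$, while $x_r<y_r^\gamma$ for every
$r$ with $u_r(x_r)>\gamma$. Responsiveness therefore gives
$J_\gamma(t)\ge\alpha s(\gamma)^q$. Integrating and using convexity,
\[
\int_IJ_\gamma(t)\dd\gamma
\ge\frac{\alpha}{2^q(q+1)}\sum_{h=0}^m b_h^{q+1}
\ge\frac{\alpha\,\theta^{q+1}}{2^q(q+1)(m+1)^q}.
\]
Together with~\eqref{eq:weight}, this proves~\eqref{eq:diss}.

Finally, \eqref{eq:ygamma} and~\eqref{eq:excess} give
$\int_{t_0}^{t_1}J_\gamma(t)\dd t\le\varepsilon$ for every $\gamma$. Also
$n\le N$ and $\int n(\gamma)\dd\gamma=2N\theta$. Integrating~\eqref{eq:diss} in
time and applying Tonelli's theorem yields
\[
(t_1-t_0)\,\frac{\alpha\,\theta^{q+1}}{2^q(q+1)}\le2N^q\theta\,\varepsilon .
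\]
This proves~\eqref{eq:rate} for times strictly beyond the stated threshold. The
threshold itself follows by continuity.
\end{proof}

One instance gives the lower bounds for both SSD and NBRD. Let $N\ge3$,
$0<\ell\le L$ and $n_0=\lfloor N/3\rfloor$. On the path $1,2,\dots,N$, take
\begin{equation}\label{eq:path}
u_i(a)=-\lambda_ia,\qquad
\lambda_i=\begin{cases}L,&n_0<i\le N-n_0,\\ \ell,&\text{otherwise.}\end{cases}
\end{equation}
These payoffs satisfy (B1) and (B2). Call a state \emph{ordered} if
$\lambda_1x_1\ge\dots\ge\lambda_Nx_N$.

\begin{lemma}[A slow solution on a path]\label{lem:slow}
Let $q\ge1$ and $0<c_i\le1/\lambda_i$. Consider a flow balanced dynamics for the
instance~\eqref{eq:path} whose outflows at ordered states are
\[
\delta_{i,i+1}=c_i(\lambda_ix_i-\lambda_{i+1}x_{i+1})^q,\qquad
\delta_{i+1,i}=0 .
\]
It has a solution that converges to a Nash equilibrium and satisfies $D(0)>0$
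and
\[
\dot D=-\mu D^q\qquad\text{for a constant }\
0<\mu\le\frac5L\Big(\frac{30\ell}{N^2}\Big)^q .
\]
\end{lemma}

\section{Stratified Smith Dynamics}\label{sec:ssd}

In SSD, each agent compares its own payoff with the entry payoff at a
neighboring node. The outflows are
\begin{equation}\label{eq:ssd}
\delta_{ij}=\int_0^{x_i}\pos{u_j(x_j)-u_i(a)}\dd a .
\end{equation}

\begin{lemma}[Responsiveness of SSD]\label{lem:ssd}
Every solution of SSD is strongly positively correlated and
$(1/L,2)$-responsive.
\end{lemma}

\begin{theorem}[Convergence rate of SSD]\label{th:ssd}
Under (B1), every solution of SSD converges to a single Nash equilibrium, and
$D(t)\le N\omega\big(N\sqrt{24L/t}\big)$ for $t>0$. If (B2) also holds, then
\[
D\Big(t+\frac{96\kappa N^4}{\ell D(t)}\Big)\le\frac{D(t)}2
\quad\text{whenever }D(t)>0,\qquad
D(t)\le\frac{192\kappa N^4}{\ell\,t}\quad\text{for }t>0 .
\]
\end{theorem}

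\begin{proof}
By Lemma~\ref{lem:ssd}, Theorem~\ref{th:rate} applies, and the waiting time
in~\eqref{eq:rate} is $24LN^2\varepsilon/\theta^2$. Taking $t_0=0$ and
$\varepsilon=1$ gives the first bound.

Under (B2), take $\theta=\ell\varepsilon/(2N)$ and put $T=96\kappa N^4/\ell$.
Then $D(t_0)\le\varepsilon$ implies $D(t_0+T/\varepsilon)\le\varepsilon/2$,
which gives the halving bound. By induction, $D(T(2^h-1))\le2^{-h}$ for all
integers $h\ge0$. Since $D$ is nonincreasing, $D(t)\le2T/(T+t)\le2T/t$.
\end{proof}

\begin{theorem}[Optimality for SSD]\label{th:ssd-low}
For all $N\ge3$ and $0<\ell\le L$, SSD on the instance~\eqref{eq:path} has a
solution with
\[
D(t)=\frac{D(0)}{1+\mu D(0)t},\qquad D(0)>0,\qquad
0<\mu\le\frac{4500\,\ell}{\kappa N^4}.
\]
Its halving time from time $t$ is $1/(\mu D(t))$, and $tD(t)\to1/\mu$.
\end{theorem}

\begin{proof}
At an ordered state, \eqref{eq:ssd} gives $\delta_{i+1,i}=0$ and
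$\delta_{i,i+1}=(\lambda_ix_i-\lambda_{i+1}x_{i+1})^2/(2\lambda_i)$. Apply
Lemma~\ref{lem:slow} with $q=2$.
\end{proof}

\section{Nodal Best Response Dynamics}\label{sec:nbrd}

In NBRD, the agents of node $i$ jointly choose $(d_{ir})_{r\in\Nc^i}$ to solve
\begin{equation}\label{eq:nbrd}
\max\ \ p_i(d_{ii})+\sum_{r\in\Nb^i}p_r(x_r+d_{ir})
\qquad\text{s.t.}\quad d_{ir}\ge0,\quad\sum_{r\in\Nc^i}d_{ir}=x_i .
\end{equation}
The optimizer is unique by strict concavity, and the outflows are
$\delta_{ij}=d_{ij}$. The marginal payoffs in~\eqref{eq:nbrd} are $u_i(d_{ii})$
and $u_r(x_r+d_{ir})$ for $r\in\Nb^i$. Let $\eta_i$ be the largest of them. As
for any differentiable concave function on a simplex, a feasible point is
optimal exactly when every positive coordinate has marginal payoff $\eta_i$
(compare~\cite[Lemma 5.1]{MT1}).

\begin{lemma}[Responsiveness of NBRD]\label{lem:nbrd}
Every solution of NBRD is strongly positively correlated and
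$(1/L,1)$-responsive.
\end{lemma}

\begin{theorem}[Convergence rate of NBRD]\label{th:nbrd}
Under (B1), every solution of NBRD converges to a single Nash equilibrium, and
$D(t)\le N\omega(8LN/t)$ for $t>0$. If (B2) also holds, then for all $t\ge0$,
\[
D(t+16\kappa N^2)\le\frac{D(t)}2,\qquad\text{and hence}\qquad
D(t)\le2^{-\lfloor t/(16\kappa N^2)\rfloor}D(0).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nbrd}, Theorem~\ref{th:rate} applies with waiting time
$8LN\varepsilon/\theta$. For the first bound take $t_0=0$ and $\varepsilon=1$.
For the second we may assume $D(t)>0$, and we take $t_0=t$, $\varepsilon=D(t)$
and $\theta=\ell\varepsilon/(2N)$.
\end{proof}

\begin{theorem}[Optimality for NBRD]\label{th:nbrd-low}
For all $N\ge3$ and $0<\ell\le L$, NBRD on the instance~\eqref{eq:path} has a
solution with $D(t)=D(0)e^{-\mu t}$, where $D(0)>0$ and
$0<\mu\le150/(\kappa N^2)$.
\end{theorem}

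\begin{proof}
At an ordered state, let each node $i<N$ send
\[
d_{i,i+1}=\frac{\lambda_ix_i-\lambda_{i+1}x_{i+1}}{\lambda_i+\lambda_{i+1}}
\in[0,x_i]
\]
to node $i+1$ and keep the rest. Let node $N$ keep everything. For $i<N$, the
marginal payoffs at $i$ and $i+1$ are then equal. For $i>1$, the marginal
payoff at $i$ is at least $u_i(x_i)\ge u_{i-1}(x_{i-1})$. So these choices
solve~\eqref{eq:nbrd}. Apply Lemma~\ref{lem:slow} with $q=1$.
\end{proof}

\section{Network Restricted Payoff Maximization}\label{sec:nrpm}

In NRPM, the whole population chooses the best reallocation in which each agent
moves along at most one edge:
\begin{equation}\label{eq:nrpm}
\max\ U(z)\qquad\text{s.t.}\quad
z_r=\sum_{j\in\Nc^r}d_{jr},\quad\sum_{r\in\Nc^j}d_{jr}=x_j,\quad d_{jr}\ge0 .
\end{equation}
By strict concavity the optimal $z=z^*(x)$ is unique, although $d$ need not be.
The dynamics is $\dot x=z^*(x)-x$. The objective is concave in $d$, which
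ranges over a product of simplices. Hence a feasible $(z,d)$ is optimal if and
only if
\begin{equation}\label{eq:kkt}
d_{jr}>0\quad\Longrightarrow\quad u_r(z_r)\ge u_k(z_k)\ \text{ for all }
k\in\Nc^j .
\end{equation}
NRPM need not be strongly positively correlated~\cite{MT1}. We work instead
with the single step from $x$ to $z^*(x)$.

\begin{lemma}[One step reduces the excess]\label{lem:step}
Let $(z,d)$ solve~\eqref{eq:nrpm} at $x\in\Sx$. Let $y$ be a Nash profile and
put $C=\{r:z_r\ge y_r\}$. Then
\begin{equation}\label{eq:step}
X_y(z)\le X_y(x)-\sum_{r\in C}\pos{y_r-x_r}
-\sum_{(j,r)\in\A:\ j\in C,\ r\notin C}d_{jr}.
\end{equation}
\end{lemma}

If $\Psi$ is convex and Lipschitz on $\Sx$, then every solution satisfies
\begin{equation}\label{eq:convex}
\frac{\mathrm d}{\mathrm dt}\Psi(x(t))\le\Psi(z^*(x(t)))-\Psi(x(t))
\qquad\text{for almost every }t.
\end{equation}
This follows from $x(t+h)=(1-h)x(t)+hz^*(x(t))+o(h)$.

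Taking $\Psi=X_y$ shows that every solution is excess monotone. By
Lemma~\ref{lem:point} it has a limit $x^*$, and $z^*(x^*)=x^*$ by continuity of
the vector field. Thus keeping all agents in place is optimal at $x^*$,
and~\eqref{eq:kkt} gives $x^*\in\NE$. The notation of Section~\ref{sec:fbd} and
Lemma~\ref{lem:outlet} therefore apply.

\subsection{Rate of Convergence of NRPM}

Fix a solution and $\theta>0$. Put $\bar y_r=g_r(v_r-\theta)>x_r^*$ and
\[
w(\gamma)=\sum_{r\in\V}\big(\min\{y_r^\gamma,\bar y_r\}-x_r^*\big),\qquad
\bar w=\sum_{r\in\V}(\bar y_r-x_r^*)\le N\omega(\theta).
\]
Our Lyapunov function is
\[
W(x)=\sup_{\gamma\in\R}\,[X_\gamma(x)+w(\gamma)].
\]
It is convex and Lipschitz. We have $0\le w(\gamma)\le\bar w$, and
$y^\gamma=x^*$ for large $\gamma$. Therefore
\begin{equation}\label{eq:Wbounds}
D(t)\le W(x(t))\le D(t)+\bar w .
\end{equation}

\begin{lemma}[One step reduces $W$]\label{lem:W}
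Along the chosen solution, at every time $t$,
\[
W(z^*(x(t)))\le\max\{W(x(t))-\theta/L,\ \bar w\}.
\]
\end{lemma}

\begin{theorem}[Convergence rate of NRPM]\label{th:nrpm}
Under (B1), every solution of NRPM converges to a single Nash equilibrium, and
$D(t)\le(N+1)\,\omega(L/t)$ for $t>0$. If (B2) also holds, then for all
$t\ge0$,
\[
D\big(t+2\kappa(N+1)\big)\le\frac{D(t)}2,\qquad\text{and hence}\qquad
D(t)\le2^{-\lfloor t/(2\kappa(N+1))\rfloor}D(0).
\]
\end{theorem}

\begin{proof}
Convergence was shown above. Let $\psi(t)=W(x(t))-\bar w$.
By~\eqref{eq:convex} and Lemma~\ref{lem:W},
\[
\dot\psi\le-\min\{\theta/L,\ \psi\}\qquad\text{almost everywhere.}
\]
So $\psi$ decreases at rate at least $\theta/L$ while it exceeds $\theta/L$,
and it cannot rise above that value afterwards. If $D(t_0)\le\varepsilon$, then
$\psi(t_0)\le\varepsilon$ by~\eqref{eq:Wbounds}. Consequently
\[
D(t)\le\bar w+\theta/L\le(N+1)\,\omega(\theta)
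\qquad\text{for all }t\ge t_0+L\varepsilon/\theta .
\]
For the first bound take $t_0=0$ and $\varepsilon=1$. For the second we may
assume $D(t_0)>0$, and we take $\varepsilon=D(t_0)$ and
$\theta=\ell\varepsilon/(2(N+1))$.
\end{proof}

\begin{theorem}[Optimality for NRPM]\label{th:nrpm-low}
Let $N\ge3$ and $0<\ell\le L$. On the path $1,\dots,N$, take
\[
u_i(a)=-\ell a\quad(i\le N-2),\qquad u_{N-1}(a)=-La,\qquad u_N(a)=2L-La .
\]
Then NRPM has a solution with $D(t)=e^{-\mu t}$, where
$\mu=1/(\kappa(N-2)+1)$.
\end{theorem}

\begin{proof}
For $\xi\in(0,1]$, consider the state
\[
x_i=\kappa\mu\xi\quad(i\le N-2),\qquad x_{N-1}=\mu\xi,\qquad x_N=1-\xi .
\]
Let each node $i\le N-2$ send $i\mu x_i\le x_i$ to node $i+1$ and keep the
rest. Let node $N-1$ send everything to node $N$, and let node $N$ keep
everything. Since $(N-2)\kappa\mu=1-\mu$, the result is
\[
z_i=(1-\mu)x_i\quad(i\le N-1),\qquad z_N=x_N+\mu\xi .
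\]
At $z$, the nodes $1,\dots,N-1$ all have payoff $-L\mu(1-\mu)\xi$, while node
$N$ has positive payoff. So~\eqref{eq:kkt} holds and $z=z^*(x)$. It follows
that $\xi(t)=e^{-\mu t}$ gives a solution. Its limit places all agents at node
$N$, and $D(t)=\xi(t)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For Lipschitz and strictly decreasing payoff densities, we showed that every
solution of SSD, NBRD and NRPM converges to one Nash equilibrium, with an
explicit uniform error bound. For slopes in $[-L,-\ell]$ with $\ell>0$, the
worst-case halving times are of order $\kappa N^4/(\ell D)$, $\kappa N^2$ and
$\kappa N$, respectively.

These orders are optimal over all graphs with $N$ nodes, but a particular graph
may allow faster convergence. We have not optimized the absolute constants, and
we do not claim that the bounds under (B1) alone are sharp. It would be useful
to find rates that reflect the geometry of a given graph, and to identify the
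selected equilibrium from the initial state.

\appendix

\section{Proofs of Results on Flow Balanced Dynamics}

\subsection{Proof of Lemma~\ref{lem:point}}

The set of limit points is nonempty and connected, since the curve is
continuous and bounded. It suffices to show that each limit point $a$ is
isolated in this set. By monotonicity, for each $\gamma$ the function
$X_{g(\gamma)}$ takes the same value at all limit points.

Choose $\sigma>0$ so that distinct values among the $u_i(a_i)$ differ by more
than $2\sigma$. Let $b$ be a limit point with $|u_i(b_i)-u_i(a_i)|<\sigma$ for
all $i$. Fix one of the values $c$, and put
\[
Q=\{i:u_i(a_i)<c\},\qquad Q_0=\{i:u_i(a_i)=c\}.
\]
Let $\gamma\in\{c-\sigma,c\}$. For $i\in Q$, both $a_i$ and $b_i$ are at least
$g_i(\gamma)$. For $i\notin Q\cup Q_0$, both are less than $g_i(\gamma)$. For
$i\in Q_0$, both are less than $g_i(c-\sigma)$, and $g_i(c)=a_i$. The equations
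$X_{g(\gamma)}(b)=X_{g(\gamma)}(a)$ for the two values of $\gamma$ therefore
read
\[
\sum_{i\in Q}(b_i-a_i)=0,\qquad
\sum_{i\in Q}(b_i-a_i)+\sum_{i\in Q_0}\pos{b_i-a_i}=0 .
\]
Hence $b_i\le a_i$ on $Q_0$. As $c$ was arbitrary, $b\le a$. Both vectors have
total mass one, so $b=a$. \qed

\subsection{Proof of Lemma~\ref{lem:outlet}}

Let $j\notin K_i$ be adjacent to some $k\in K_i$. Then $v_j<v_i\le v_k$. Since
$x^*\in\NE$, this forces $x_j^*=0$, and so $u_j(0)=v_j<v_i$.

Suppose that $u_k(x_k(t))<v_i$ for all $k\in K_i$. Choose $\gamma<v_i$ that is
at least all these payoffs, and at least $u_j(0)$ for every $j\notin K_i$
adjacent to $K_i$. Define $y_k=g_k(\gamma)$ for $k\in K_i$ and $y_k=0$
otherwise. For $k\in K_i$ we have $u_k(0)\ge v_k>\gamma$, so $u_k(y_k)=\gamma$.
By the choice of $\gamma$, the vector $y$ is a Nash profile and $y\le x(t)$.

On $\Sx$ we have
\[
\sum_r\pos{y_r-x_r}=X_y(x)-1+\sum_ry_r .
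\]
The left side is thus nonincreasing along the curve, and it vanishes at time
$t$. Hence $x^*\ge y$. This gives $v_i\le u_i(y_i)=\gamma<v_i$, a
contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:excess}}

The function $\pos{x_i(t)-y_i}$ is locally absolutely continuous. Almost
everywhere, its derivative is $\dot x_i$ if $i\in B(t)$ and zero otherwise. So
the derivative of $X_y(x(t))$ is the flow into $B(t)$ minus the flow out of it.

Let $j\notin B(t)$ be adjacent to $i\in B(t)$. If $x_j=0$, then
$\delta_{ji}=0$. Otherwise $y_j\ge x_j>0$, and
\[
u_j(x_j)\ge u_j(y_j)\ge u_i(y_i)\ge u_i(x_i).
\]
Then $\delta_{ji}=0$ by strong positive correlation. Thus nothing flows into
$B(t)$. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}

We construct a solution of fixed shape by the usual fixed point argument of
nonlinear Perron--Frobenius theory. Let $\Delta\in\R_+^{N-1}$ have sum one.
Define $f\in\R^N$ and its weighted partial sums by
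\[
f_i-f_{i+1}=\Delta_i,\qquad\sum_{j=1}^N\frac{f_j}{\lambda_j}=0,\qquad
P_i=\sum_{j\le i}\frac{f_j}{\lambda_j}.
\]
Then $P_0=P_N=0$. Since $f$ is nonincreasing and not constant, $P_i>0$ for
$0<i<N$. Map $\Delta$ to the vector $((P_i/c_i)^{1/q})_{0<i<N}$, normalized to
have sum one. This map is continuous, so it has a fixed point by Brouwer's
theorem. After rescaling $f$, we obtain $\mu>0$ with
\begin{equation}\label{eq:eigen}
c_i(f_i-f_{i+1})^q=\mu P_i\quad(0<i<N),\qquad
\max_iP_i=\sum_j\frac{\pos{f_j}}{\lambda_j}=1 .
\end{equation}

Put $a_i=\sum_{j\le i}1/\lambda_j$ and $x_i^*=1/(a_N\lambda_i)$. All payoffs
are equal at $x^*$, so $x^*\in\NE$. Let
\[
x_i(t)=x_i^*+\xi(t)f_i/\lambda_i,\qquad\dot\xi=-\mu\xi^q,
\]
where $\xi(0)>0$ is small enough that $x(0)\ge0$. These states lie in $\Sx$ and
are ordered. By~\eqref{eq:eigen}, the net inflow to node $i$ is
\[
\mu\xi^q(P_{i-1}-P_i)=-\mu\xi^qf_i/\lambda_i=\dot x_i .
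\]
So $x(\cdot)$ is a solution, it converges to $x^*$, and $D=\xi$.

It remains to bound $\mu$. Note that $n_0\ge N/5$ and $N-2n_0\ge N/3$. Since
$f$ is nonincreasing,
\[
f_{n_0}\le\frac{\ell P_{n_0}}{n_0}\le\frac\ell{n_0},\qquad
-f_{N-n_0+1}\le\frac{\ell P_{N-n_0}}{n_0}\le\frac\ell{n_0}.
\]
Hence some $i$ with $n_0<i\le N-n_0$ satisfies
\[
f_i-f_{i+1}\le\frac{2\ell}{n_0(N-2n_0)}\le\frac{30\ell}{N^2}.
\]
The piecewise linear function through the points $(a_j,P_j)$, $0\le j\le N$,
has slopes $f_1,\dots,f_N$. It is therefore concave. It vanishes at $0$ and
$a_N$, and its maximum is $1$. For the index $i$ just chosen, this gives
\[
P_i\ge\frac{\min\{a_i,\,a_N-a_i\}}{a_N}\ge\frac{n_0/\ell}{N/\ell}\ge\frac15 .
\]
Also $c_i\le1/\lambda_i=1/L$. Substituting in~\eqref{eq:eigen} gives
$\mu\le(5/L)(30\ell/N^2)^q$. \qed

\section{Proof of Lemma~\ref{lem:ssd} (SSD)}

If $u_i(x_i)\ge u_j(x_j)$, the integrand in~\eqref{eq:ssd} vanishes. This
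proves strong positive correlation.

Now assume~\eqref{eq:gap}. Then $u_j(g_j(\gamma))=\gamma\ge u_j(x_j)+s$, so
(B1) gives
\begin{equation}\label{eq:mass}
x_j-g_j(\gamma)\ge s/L .
\end{equation}
For $a\in[g_j(\gamma),x_j]$ we have
$u_k(x_k)-u_j(a)\ge u_k(x_k)-\gamma\ge s$. Hence $\delta_{jk}\ge s^2/L$. Since
$u_k(x_k)>\gamma$, this outflow is counted in Definition~\ref{def:resp}. \qed

\section{Proof of Lemma~\ref{lem:nbrd} (NBRD)}

If $d_{jr}>0$ for some $r\in\Nb^j$, then
\begin{equation}\label{eq:eta}
u_r(x_r)>u_r(x_r+d_{jr})=\eta_j\ge u_j(d_{jj})\ge u_j(x_j).
\end{equation}
This proves strong positive correlation.

Now assume~\eqref{eq:gap}, so that~\eqref{eq:mass} holds. If
$\eta_j\le\gamma$, then $u_k(x_k+d_{jk})\le\gamma\le u_k(x_k)-s$. Hence
$d_{jk}\ge s/L$, as required.

If $\eta_j>\gamma$, then by~\eqref{eq:eta} every neighbor that receives mass
from $j$ has payoff above $\gamma$. Moreover, either $d_{jj}=0$ or
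$u_j(d_{jj})=\eta_j>\gamma$. In both cases $d_{jj}\le g_j(\gamma)$. The total
outflow from $j$ is thus $x_j-d_{jj}\ge s/L$, by~\eqref{eq:mass}. \qed

\section{Proofs of Results on NRPM}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $j\notin C$ be adjacent to $r\in C$. Then $y_j>z_j\ge0$, so
\[
u_j(z_j)>u_j(y_j)\ge u_r(y_r)\ge u_r(z_r).
\]
By~\eqref{eq:kkt}, $d_{jr}=0$. No mass enters $C$, and therefore
\[
X_y(z)=\sum_{r\in C}(z_r-y_r)
=\sum_{r\in C}(x_r-y_r)-\sum_{(j,r)\in\A:\ j\in C,\ r\notin C}d_{jr}.
\]
Writing $x_r-y_r=\pos{x_r-y_r}-\pos{y_r-x_r}$ gives~\eqref{eq:step}. \qed

\subsection{Proof of Lemma~\ref{lem:W}}

Write $x=x(t)$ and let $(z,d)$ solve~\eqref{eq:nrpm}. Define the compact,
possibly empty, set
\[
\Gamma=\{\beta\in\R: u_i(z_i)\le\beta\le v_i-\theta\text{ for some }i\in\V\}.
\]
We first bound $X_\beta(z)$ for $\beta\in\Gamma$, and then treat the other
levels.

\emph{Step 1: if $\beta\in\Gamma$, then $X_\beta(z)\le X_\beta(x)-\theta/L$.}
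Choose $i$ with $u_i(z_i)\le\beta\le v_i-\theta$. Put $y=y^\beta$ and
$C=\{r:z_r\ge y_r\}$. By~\eqref{eq:ygamma}, $u_r(y_r)=\beta$ for all
$r\in K_i$. In particular $i\in C$.

Suppose first that $K_i\subseteq C$. The outlet $o$ of Lemma~\ref{lem:outlet}
satisfies $u_o(x_o)\ge v_i\ge u_o(y_o)+\theta$. Hence $y_o-x_o\ge\theta/L$, and
the claim follows from~\eqref{eq:step}.

Otherwise $K_i$ contains adjacent nodes $j\in C$ and $k\notin C$. Then
$u_k(z_k)>\beta$, whereas every $r\in C$ has $u_r(z_r)\le u_r(y_r)\le\beta$.
By~\eqref{eq:kkt}, node $j$ sends all its mass $x_j$ out of $C$. The terms
subtracted in~\eqref{eq:step} thus sum to at least
\[
\pos{y_j-x_j}+x_j\ge y_j\ge\frac{u_j(0)-\beta}{L}\ge\frac\theta L ,
\]
where we used $u_j(0)\ge v_j\ge v_i$. This completes Step 1.

\emph{Step 2: the other levels.} We have
\[
H(\gamma):=X_\gamma(z)+w(\gamma)=\sum_{r\in\V}\phi_r(y_r^\gamma),\qquad
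\phi_r(a)=\pos{z_r-a}+\min\{a,\bar y_r\}-x_r^* .
\]
The function $\phi_r$ is nondecreasing on every interval that does not meet
$\{a:\bar y_r<a<z_r\}$. If $\bar y_r<y_r^\gamma<z_r$, then~\eqref{eq:ygamma}
gives $u_r(z_r)<\gamma<v_r-\theta$, so $\gamma\in\Gamma$. Each $y_r^\gamma$ is
continuous and nonincreasing in $\gamma$. It follows that $H$ is continuous,
and nonincreasing on every interval disjoint from $\Gamma$.

Fix $\gamma\in\R$. If $\Gamma$ has a point at or below $\gamma$, let $\beta$ be
the largest such point. By Step 1,
\[
H(\gamma)\le H(\beta)\le X_\beta(x)+w(\beta)-\theta/L\le W(x)-\theta/L .
\]
If there is no such point, then
$H(\gamma)\le\lim_{\beta\to-\infty}H(\beta)=\bar w$, because
$y_r^\beta\to\infty$ for every $r$. Taking the supremum over $\gamma$ proves
the lemma. \qed

\end{document}
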